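# Domain independent convergence of the Krylov–Uzawa method for the Stokes problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Krylov–Uzawa iteration for the Stokes problem on the operator level, with exact Poisson solves, zero initial pressure and a force $f\in L^2$. The domain is an arbitrary open set of finite measure, and no inf-sup condition is assumed. In the plane, the energy norm of the velocity error after $k$ steps is at most $Ck^{-\theta}|\Omega|^{1/2}\|f\|_{L^2}$, with absolute constants $C$ and $\theta>0$. In three dimensions the error tends to zero uniformly over all sets of a given volume, and the rate is algebraic if Hardy's inequality holds. An example shows that a domain independent exponent cannot exceed $1/d$ in dimension $d$.

**Mathematics Subject Classification** 65J10 · 65F10 · 35Q30 · 31B15

## 1 Introduction

Slow viscous flow in a region $\Omega\subset\mathbf R^d$, $d=2,3$, is described by the Stokes system

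$$-\Delta u+\nabla p=f,\qquad \operatorname{div}u=0,\qquad u|_{\partial\Omega}=0. \tag{1.1}$$

The Uzawa method reduces (1.1) to a sequence of Poisson problems. So does its conjugate gradient (CG) version [17], which we call the Krylov–Uzawa method, following Axelsson and Karátson [3]. On the operator level the two methods have the convergence factors $\frac{1-\gamma^2}{1+\gamma^2}$ and $\frac{1-\gamma}{1+\gamma}$, where $\gamma$ is the inf-sup constant of $\Omega$ [3,16]. Building on a theorem of Crouzeix [9], it was shown in [3] that the Krylov–Uzawa method converges superlinearly on $C^3$ domains.

All these estimates deteriorate as $\gamma\to0$, including the superlinear one, which contains the factor $\gamma^{-2}$. Yet small $\gamma$ is the very case in which Krylov acceleration is recommended. The constant $\gamma$ is small in long channels [6] and in finely perforated domains [18], and it vanishes in the presence of an outward cusp [8]. When $\gamma=0$ the velocities still converge, but the general theory gives a rate only under a source condition on the unknown solution [11].

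The usual remedy is to change the method. In the closest work of this kind, Xin, Xie and Gong [19] prove a Nečas inequality weighted by the distance to the boundary. It leads to a pressure preconditioner that is robust, on the operator level, on domains with a bounded Hardy constant.

We keep the method unchanged and ask whether the shape of the domain alone can make the number of Poisson solves arbitrarily large. It cannot. Let $\Omega$ be any open set of finite measure, let $f\in L^2$, and start from the pressure zero. Theorem 7.1 states that the velocities $u_k$ satisfy

$$\|\nabla(u-u_k)\|_{L^2}\le \omega_k\,|\Omega|^{1/d}\|f\|_{L^2},\qquad \omega_k\to0,$$

where $\omega_k$ depends only on $k$ and $d$. For $d=2$ one can take $\omega_k=Ck^{-\theta}$. For $d=3$ we obtain an algebraic rate under Hardy's inequality, with $C$ and $\theta$ depending only on the Hardy constant. We know of no earlier domain independent bound for this iteration. Its form cannot be replaced by linear convergence, see Proposition 3.2.

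In the plane the proof is an energy estimate whose weight is built from a holomorphic function of the pressure and its local oscillation. In space it is a minimal cut argument. Both use a capacitary counterpart of the inequality in [19]. We borrow several devices: anisotropic cut-offs from Bourgain and Brezis [5], Lerner's decomposition by medians [14], the comparison of capacities with tree conductances [4], and nonlinear weights with a small exponent as in Iwaniec and Sbordone [12].

Sections 2 and 3 reduce the question to the error of a regularized problem. Section 4 contains the pressure estimates. The regularization error is bounded in Sects. 5 and 6, and the convergence theorem follows in Sect. 7.

## 2 The Stokes problem on a general open set

### 2.1 The operators

Let $\Omega\subset\mathbf R^d$ be open, not necessarily connected, with $|\Omega|<\infty$, and let $f\in L^2(\Omega)^d$. Functions on $\Omega$ are extended by zero, and $\|\cdot\|$ is the $L^2$ norm. The space $H:=H_0^1(\Omega)^d$ carries the norm $\|\nabla\cdot\|$, with dual norm $\|\cdot\|_{-1}$. We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$.

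The operator $B:=-\operatorname{div}:H\to L^2(\Omega)$ has norm at most 1, and its Hilbert space adjoint is $B^*=(-\Delta)^{-1}\nabla$. The velocity belonging to a pressure $q$ is

$$u[q]:=u_0-B^*q,\qquad u_0:=(-\Delta)^{-1}f .$$

The Stokes velocity $u$ is the orthogonal projection of $u_0$ onto $\ker B$. Equivalently, it minimizes $J(v):=\frac12\|\nabla v\|^2-\int f\cdot v$ over $\ker B$. The Schur complement equation is

$$BB^*p=Bu_0. \tag{2.1}$$

It need not have a solution in $L^2(\Omega)$. If it has one, then $u=u[p]$.

### 2.2 The regularized problem

Let $\nu$ be the spectral measure of $B^*B$ for the vector $u_0-u$. It is carried by $(0,1]$. For $\varepsilon>0$ put $J_\varepsilon(v):=J(v)+\frac1{2\varepsilon}\|\operatorname{div}v\|^2$. The *regularization error* is

$$\Gamma(\varepsilon):=\int\frac{\varepsilon}{\varepsilon+\lambda}\,d\nu(\lambda)=\min_{q\in L^2}\Big(\|\nabla(u[q]-u)\|^2+\varepsilon\|q\|^2\Big)=2\Big(J(u)-\min_HJ_\varepsilon\Big). \tag{2.2}$$

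Both equalities follow by solving the quadratic problems with the spectral theorem.

Let $\Omega_n\subset\Omega$ be open sets that eventually contain each compact subset of $\Omega$. Then $\min J_\varepsilon$ on $\Omega_n$ tends to $\min J_\varepsilon$ on $\Omega$. Since $\Gamma(\varepsilon)=2\sup_{\varepsilon'<\varepsilon}(\min J_{\varepsilon'}-\min J_\varepsilon)$, we obtain

$$\Gamma_\Omega(\varepsilon)\le\liminf_{n\to\infty}\Gamma_{\Omega_n}(\varepsilon). \tag{2.3}$$

Hence uniform bounds need only be proved on regular sets. By scaling we may also assume $|\Omega|\le1$ and $\|f\|\le1$.

## 3 Background on the iterations

### 3.1 Reduction to the regularization error

The Uzawa iteration with unit step is $p_{k+1}=p_k-\operatorname{div}u[p_k]$. The Krylov–Uzawa iteration is the CG method for (2.1). In both cases we take $p_0=0$ and write $u_k:=u[p_k]$.

The Krylov spaces lie in the range of $B$, where $BB^*$ is positive, so CG does not break down. It minimizes $\|\nabla(u[q]-u)\|$ over these spaces. Therefore

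$$\|\nabla(u-u_k)\|^2=\min\Big\{\int P^2\,d\nu:\ \deg P\le k,\ P(0)=1\Big\}. \tag{3.1}$$

The next estimate is of a kind familiar from ill-posed problems [11].

**Lemma 3.1** *For $k\ge1$ the squared error $\|\nabla(u-u_k)\|^2$ is at most $\Gamma(\frac1{2k})$ for the Uzawa iteration, and at most $2\Gamma((2k+1)^{-2})$ for the Krylov–Uzawa iteration.*

*Proof* The first bound follows from $(1-\lambda)^{2k}\le(1+2k\lambda)^{-1}$. For the second, let $n=2k+1$ and define $P$ by $P(\sin^2t)=\sin nt/(n\sin t)$. Then $P(\lambda)^2\le\min\{1,(n^2\lambda)^{-1}\}\le2(1+n^2\lambda)^{-1}$ on $(0,1]$. □

### 3.2 A lower bound

**Proposition 3.2** *For each $k\ge2$ there is an open set of measure 1, a finite union of ellipsoids, on which the Krylov–Uzawa iteration with the constant force $f=e_1$ satisfies*

$$\|\nabla(u-u_k)\|\gtrsim k^{-1/d}(\log k)^{-1-1/d}.$$

*Proof* On an ellipsoid with semi-axes $a\ge b=\dots=b$, the first along $e_1$, we have $u=0$ and $u_0$ is a quadratic polynomial. Direct computation shows that $u_0$ is an eigenfunction of $B^*B$ with eigenvalue $b^2/(b^2+(d-1)a^2)$, and that $\|\nabla u_0\|^2$ is comparable to $b^2$ times the volume.

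Let $n=2k+1$ and $L=\sum_{j\le k+1}1/j$. Take $k+1$ disjoint ellipsoids with volumes $1/(jL)$ and eigenvalues $\lambda_j=\frac1d\sin^2\frac{(2j-1)\pi}{2n}$. Their short semi-axes are all comparable to $\beta:=(kL)^{-1/d}$, so $\nu(\{\lambda_j\})\gtrsim\beta^2/(jL)$.

For $P$ as in (3.1), apply M. Riesz's interpolation formula for the derivative [20, Ch. X] to $\sin t\,P(\frac1d\sin^2t)$ at $t=0$. It gives

$$1\lesssim\sum_j\frac{|P(\lambda_j)|}j\lesssim\frac L\beta\Big(\int P^2d\nu\Big)^{1/2}.\qquad\square$$

## 4 Pressure estimates on arbitrary open sets

In Sects. 4.1–4.3 we let $d=3$, $E:=\mathbf R^3\setminus\Omega$, and $p\in L^2(\Omega)$ is arbitrary.

### 4.1 Notation and tools

For a dyadic cube $Q$, let $\ell(Q)$ be its side, $aQ$ its closed concentric dilate, and $\langle g\rangle_Q$ the mean of $g$ over $Q$.

The potential of a positive measure $\mu$ of mass $m$ is $U=\mu*|x|^{-1}$. The capacity $\operatorname{cap}K$ of a compact set is the mass of its equilibrium measure, whose potential is at most 1 and equals 1 quasi-everywhere (q.e.) on $K$. We use the following standard facts [1,13].

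- $|\{U\ge t\}|\lesssim(m/t)^3$ and $\int_{\{U<t\}}|\nabla U|^2\lesssim tm$.
- If $U\ge t$ q.e. on $K$, then $\operatorname{cap}K\le m/t$, and the equilibrium potential of $K$ is at most $U/t$.
- A quasi-continuous $H^1$ function that vanishes q.e. on $E$ belongs to $H_0^1(\Omega)$.

Let $\pi$ be the projection onto a coordinate plane. Integrating the bound $U(x)\le\int|\pi x-\pi y|^{-1}d\mu(y)$ over $\pi(5Q)$ gives

$$\operatorname{area}\pi(5Q\cap\{U\ge t\})\lesssim m\,\ell(Q)/t. \tag{4.1}$$

A family of dyadic cubes $P$ is a *Carleson family* if $\sum_{P\subset R}|P|\lesssim|R|$ for every dyadic $R$. For such a family, $g\ge0$ and $r\in\{3/2,2\}$, the maximal theorem gives [14]

$$\Big\|\sum\langle g\rangle_P1_P\Big\|_{L^r}\lesssim\|g\|_{L^r},\qquad \sum\langle g^{3/2}\rangle_{3P}^{4/3}|P|\lesssim\|g\|^2,\qquad\Big\|\sum a_P1_P\Big\|^2\lesssim\sum a_P^2|P|. \tag{4.2}$$

Let $m_Q$ be a median of $p$ on $Q$. For almost every $x$, $m_Q\to p(x)$ as $Q$ shrinks to $x$. Let $\operatorname{osc}Q$ be the least $t\ge0$ with

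$$|\{x\in3Q:|p-m_Q|>t\}|\le|Q|/64.$$

Then $|m_{Q'}-m_Q|\le\operatorname{osc}Q$ for dyadic $Q'\subset3Q$ of side $\ell(Q)$ or $\ell(Q)/2$. The following is Lerner's decomposition.

**Lemma 4.1** *Each dyadic cube $T$ has a Carleson family $\mathcal P(T)\ni T$ of subcubes such that, for all dyadic $Q\subset T$,*

$$|m_Q-m_T|\le\sum_{P\in\mathcal P(T),\,P\supset Q}\operatorname{osc}P .$$

*Proof* Select $T$. Once $P$ is selected, select the maximal subcubes in which $\{|p-m_P|>\operatorname{osc}P\}$ has density above $1/32$. They cover at most half of $P$. The density is at most $1/4$ in each of them, and in each subcube of $P$ contained in none of them. For all these cubes $Q$ we have $|m_Q-m_P|\le\operatorname{osc}P$. Now iterate. □

### 4.2 A Nečas type inequality

Put $\kappa(Q):=\operatorname{cap}(E\cap5Q)/\ell(Q)$. Call $Q$ *sparse* if $\kappa(Q)\le c_*$, and define

$$p^\#(x):=\sup\{\operatorname{osc}Q:\ Q\ni x,\ Q\text{ sparse}\},$$

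with $\sup\emptyset=0$.

**Theorem 4.2** *If the absolute constant $c_*>0$ is small enough, then $\|p^\#\|\lesssim\|\nabla p\|_{-1}$.*

*Proof* There is a matrix field $G$ with $\|G\|=\|\nabla p\|_{-1}$ and $\int p\operatorname{div}z=\int G:\nabla z$ for all $z\in H$. We choose constants in the order $c_*,c_1,N,\kappa_0,s$. Here $N$ is large, the others are small, and $\kappa_0\le N^{-3}$. Implied constants in this proof do not depend on $N,\kappa_0,s$. Put $g:=N^{1/2}|G|+N^{-1/2}p^\#$.

Fix a sparse cube $Q$, scaled to $\ell(Q)=1$. Let $\mu$ be the equilibrium measure of $E\cap5Q$, let $U$ be its potential, and put $Y_Q:=4Q\cap\{U<1/2\}$.

*Step 1: good subcubes.* Divide $3Q$ into dyadic cubes $R$ of side $s\le1/4$. Let $\kappa_R:=\mu(30R)/s$, and let $U_R$ be the potential of $\mu|_{30R}$. Call $R$ *good* if $\kappa_R\le\kappa_0$ and $U\le1/8$ at some point of $R$.

For good $R$, comparison of the kernels gives $U-U_R\le1/4$ on $9R$. Hence $U_R\ge3/4$ q.e. on $E\cap9R$. Let $X$ be the set of interior points of $5R$ where $U_R<c_1$. Then $X\subset Y_Q$ and $|5R\setminus X|\lesssim\kappa_0^3|R|$.

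Let $P$ be a dyadic cube of side at most $s$ containing a point $x\in X$. The equilibrium potential of $E\cap5P$ is at most $4U_R/3$, and evaluation at $x$ gives $\kappa(P)\le7c_1$. By superharmonicity, $\langle U_R\rangle_P$ is at most a numerical multiple of $c_1$. So, for small $c_1$, the cube $P$ is sparse and half of it lies in $Y_Q$. Thus $\operatorname{osc}P\le2\langle p^\#1_{Y_Q}\rangle_P$. All 125 dyadic cubes forming $5R$ meet $X$. Applying Lemma 4.1 and (4.2) to them, we get

$$\|p-m_R\|_{L^2(X)}\lesssim\|p^\#\|_{L^2(5R\cap Y_Q)}. \tag{4.3}$$

*Step 2: the oscillation on a good cube.* Let $\bar p_R$ be the mean of $p$ on $X\cap3R$, and $o_R:=|R|^{-1}\int_{X\cap3R}|p-\bar p_R|$. We claim that

$$o_R\lesssim\langle|G|^{6/5}\rangle_{5R}^{5/6}+\kappa_R^{1/2}s^{-3/2}\|g\|_{L^2(5R\cap Y_Q)}. \tag{4.4}$$

For this step, rescale to $s=1$. Then $o_R=\int pe$ for a function $e$ with $|e|\le2$ and $\int e=0$ that vanishes outside $X\cap3R$. Bogovskii's theorem [10, Ch. III] gives $w\in W_0^{1,6}(5R)^3$ with $\operatorname{div}w=e$ and $\|w\|_{L^\infty}+\|\nabla w\|_{L^6}\lesssim1$.

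We cut off each component of $w$ with a function stretched in the direction of that component. Let

$$U_i(x):=\int_{30R}\Big(N^{-2}(x_i-y_i)^2+\sum_{j\ne i}(x_j-y_j)^2\Big)^{-1/2}d\mu(y),\qquad\varphi_i:=\min\{1,(2U_i/c_1-1)_+\}.$$

Then $U_R\le U_i\le NU_R$. After the substitution $x_i\mapsto x_i/N$, the function $U_i$ is the potential of a measure of mass $\kappa_R$. Hence

$$\|\partial_i\varphi_i\|^2\lesssim\kappa_R/N,\qquad\|\nabla\varphi_i\|^2\lesssim N\kappa_R,\qquad|\{\varphi_i>0\}|\lesssim(N\kappa_R)^3 .$$

The field $z$ with $z_i=(1-\varphi_i)w_i$ vanishes outside $X$, so $z\in H$. The function $e-\operatorname{div}z=\sum_i(\varphi_i\partial_iw_i+w_i\partial_i\varphi_i)$ vanishes almost everywhere outside $X$, and

$$\|e-\operatorname{div}z\|\lesssim N\kappa_R+(\kappa_R/N)^{1/2}\lesssim(\kappa_R/N)^{1/2}.$$

Now (4.4) follows from (4.3) and the identity $o_R=\int G:\nabla z+\int(p-m_R)(e-\operatorname{div}z)$.

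*Step 3: chaining.* Choose $x,y\in3Q$ independently and uniformly. Join them by changing one coordinate at a time. This path meets a given cube $R$ with probability $\lesssim s^2$. There are $\lesssim(\kappa_0s)^{-1}$ cubes with $\kappa_R>\kappa_0$. By (4.1), the path meets $\{U>1/8\}$ with probability at most a numerical multiple of $c_*$.

We can therefore arrange that, with probability at least $1-10^{-5}$, the path meets only good cubes and $x,y$ lie in the sets $X$ of their own cubes. Adjacent good cubes satisfy $|\bar p_R-\bar p_{R'}|\lesssim o_R+o_{R'}$. So the expectation of $|p(x)-p(y)|$ on this event is $\lesssim\sum s^2o_R$, summed over the good cubes. Chebyshev's inequality and a suitable choice of $y$ give $\operatorname{osc}Q\lesssim\sum s^2o_R$.

Insert (4.4) and use $\sum_R\mu(30R)\lesssim\kappa(Q)$. After undoing the scaling,

$$\operatorname{osc}Q\lesssim s^{-1}\langle|G|^{6/5}\rangle_{5Q}^{5/6}+\kappa(Q)^{1/2}|Q|^{-1/2}\|g\|_{L^2(Y_Q)}. \tag{4.5}$$

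*Step 4: summation.* We show that $\sum_Q\kappa(Q)1_{Y_Q}\lesssim1$. Take finitely many sparse cubes with $x\in Y_Q$. Let $Q_0$ be a largest one and $U$ its potential.

Since $-\Delta(U-U^2/2)\ge|\nabla U|^2$, we have $\int|\nabla U(y)|^2|x-y|^{-1}dy\lesssim1$. The means of $U$ over balls centred at $x$ are below $1/2$. Poincaré's inequality therefore gives

$$\operatorname{cap}(E\cap\overline{B_r(x)})\lesssim\int_{B_{2r}(x)}|\nabla U|^2\qquad(r\le\ell(Q_0)/2).$$

Divide by $r$ and sum over dyadic $r$. As $5Q\subset B_{8\ell(Q)}(x)$, this bounds the sum over all but a bounded number of the cubes, which proves the claim.

Now (4.5) and the maximal theorem give

$$\|p^\#\|^2\lesssim(s^{-2}+N)\|G\|^2+N^{-1}\|p^\#\|^2 .$$

Here $\|p^\#\|<\infty$, because $\operatorname{osc}Q\lesssim\langle|p|\rangle_{3Q}$. For large $N$ the last term is absorbed. □

### 4.3 Light and heavy cubes

Call $Q$ *light* if $\operatorname{cap}(E\cap9Q)\le c_0\ell(Q)$, and *heavy* otherwise. Let $X_Q$ be the set of $x\in3Q$ such that every dyadic cube of side at most $\ell(Q)$ containing $x$ is sparse.

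**Lemma 4.3** *The absolute constant $c_0\le c_*$ can be chosen so that each light cube $Q$ has a set $Z\subset5Q$ with the following properties.*

(i) *The projections of $Z$ onto the coordinate planes have area at most $10^{-3}\ell(Q)^2$. The set $Z$ contains $3Q\setminus X_Q$ and almost all of $Q\setminus\Omega$.*

(ii) *For $a\ge9$, at most $C(a)2^j$ heavy cubes $R$ of side $2^{-j}\ell(Q)$ satisfy $aR\subset5Q$ and $aR\not\subset Z$.*

*Proof* Let $\mu$ and $U$ be the equilibrium measure and potential of $E\cap9Q$, and put $Z:=5Q\cap\{U\ge c_*/7\}$. The bound on the projections is (4.1). The inclusion $3Q\setminus Z\subset X_Q$ follows by comparing equilibrium potentials as in Step 1 above, and $U=1$ almost everywhere on $Q\setminus\Omega$.

In (ii), $U<1/8$ somewhere on $aR$. So the part of $\mu$ outside $10aR$ has potential at most $1/4$ on $9R$, whence $\mu(10aR)\ge\frac34c_0\ell(R)$. The total mass of $\mu$ is at most $c_0\ell(Q)$. □

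By (i), a light cube lies mostly in $\Omega$, so all large cubes are heavy. Let $\mathcal I_a$ be the family of light cubes $Q$ for which there is a heavy cube $R$ with $Q\subset aR$ and $R\subset aQ$. We call these *interface cubes*. Only absolute values of $a$ will be used.

**Lemma 4.4** *The family $\mathcal I_a$ is a Carleson family, and*

$$\sum_{Q\in\mathcal I_a}\ell(Q)^{d-2}\langle|W|\rangle_Q^2\lesssim\|\nabla W\|^2\qquad(W\in H_0^1(\Omega)), \tag{4.6}$$

*with constants depending only on $a$.*

*Proof* We may assume $a\ge9$. Discard the cubes below some fixed size, so that the best Carleson constant $\Lambda$ is finite. Passing to maximal members, it suffices to test the Carleson condition on light cubes $Q$.

By Lemma 4.3(ii), the members of side $2^{-j}\ell(Q)$ that lie in $Q$ but not in $Z$ have total volume $\lesssim4^{-j}|Q|$. The members in $Q\cap Z$ have total volume at most $\Lambda|Q\cap Z|\le\Lambda|Q|/2$. Hence $\Lambda\le C(a)+\Lambda/2$.

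For (4.6) we may assume that $W\ge0$ is Lipschitz with compact support in $\Omega$. Take an even function $0\le\zeta\in C_c^\infty$ of integral 1 that is positive on a large ball, depending on $a$. Put $W_\ell:=W*\ell^{-3}\zeta(\cdot/\ell)$. For dyadic cubes $R$ meeting $E$ let

$$y_R:=\inf_{E\cap R}W_{\ell(R)},\qquad b_R:=\sup_R|W_{2\ell(R)}-W_{\ell(R)}| .$$

The embedding $H^2\subset C$, Plancherel's theorem and $\hat\zeta(2\xi)-\hat\zeta(\xi)=O(|\xi|^2)$ give $\sum\ell(R)b_R^2\lesssim\|\nabla W\|^2$. Moreover $y_R\le y_{R'}+b_{R'}$ for each child $R'$ meeting $E$.

Fix a bottom level so fine that $y_R=0$ on it, and put $c_R:=\ell(R)$ there. Above it define the tree conductances

$$t_R:=\sum_{R'\text{ child of }R}c_{R'},\qquad\frac1{c_R}:=\frac1{t_R}+\frac1{\ell(R)},$$

always using only cubes that meet $E$. For a positive measure $\mu$ on $E\cap R$, induction and the Cauchy–Schwarz inequality give

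$$\frac{\mu(R)^2}{c_R}\le\sum_{P\subset R}\frac{\mu(P)^2}{\ell(P)}\lesssim\iint\frac{d\mu(x)\,d\mu(y)}{|x-y|}.$$

Thus $t_R\ge c_R\gtrsim\operatorname{cap}(E\cap R)$.

Define $t_R'$ by $1/t_R'=1/t_R+1/(2\ell(R))$. The Cauchy–Schwarz inequality also gives

$$t_Ry_R^2\le\sum_{R'}c_{R'}(y_{R'}+b_{R'})^2\le\sum_{R'}\big(t'_{R'}y_{R'}^2+2\ell(R')b_{R'}^2\big),$$

where the terms with $y_{R'}$ are absent on the bottom level. Sum over finitely many consecutive levels. Since $t_R-t_R'=t_R^2/(t_R+2\ell(R))$, we find

$$\sum_R\frac{t_R^2}{t_R+2\ell(R)}\,y_R^2\lesssim\|\nabla W\|^2 .$$

By subadditivity of capacity, each $Q\in\mathcal I_a$ has a cube $R$ of comparable size, at distance $\lesssim\ell(Q)$, with $\operatorname{cap}(E\cap R)\gtrsim\ell(R)$. For this cube $\langle W\rangle_Q\lesssim y_R$, and (4.6) follows. □

A *top* is a light cube with a heavy parent. Tops are interface cubes. For light $Q$ let $T(Q)$ be the smallest top containing $Q$. All dyadic cubes between $Q$ and $T(Q)$ are light.

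Let $\mathcal F$ consist of the light cubes $P$ with $P\in\mathcal P(T(P))$. This is a Carleson family, because the members inside a cube $R$ belong either to tops inside $R$ or to a single larger top. Put $p^*:=\sum_{P\in\mathcal F}(\operatorname{osc}P)1_P$. By Theorem 4.2, Lemma 4.1 and (4.2),

$$\|p^*\|\lesssim\|\nabla p\|_{-1},\qquad|m_Q-m_{T(Q)}|\le\sum_{P\in\mathcal F,\ Q\subset P\subset T(Q)}\operatorname{osc}P . \tag{4.7}$$

Finally, for light $Q$ let

$$\sigma_Q:=\Big(|Q|^{-1}\int_{X_Q}|p-m_Q|^{3/2}\Big)^{2/3}.$$

Lemma 4.1 and (4.2) give $\sigma_Q\lesssim\langle(p^\#)^{3/2}\rangle_{3Q}^{2/3}$. This uses only sparse cubes of side at most $\ell(Q)$ in $3Q$, and these remain sparse for $\Omega\cap\operatorname{int}10Q$. Applying Theorem 4.2 on this set and on $\Omega$, we obtain

$$\sigma_Q^2|Q|\lesssim\|\nabla p\|^2_{H^{-1}(\Omega\cap\operatorname{int}10Q)},\qquad\sum_{Q\in\mathcal I_a}\sigma_Q^2|Q|\lesssim\|\nabla p\|_{-1}^2. \tag{4.8}$$

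### 4.4 Planar sets

For $d=2$ we define the above notions for a dyadic square through the cubes above it, relative to the cylinder $\Omega\times\mathbf R$. Lemma 4.3 and the proof of the Carleson property apply to the cylinder directly.

Theorem 4.2 and (4.6) also hold in the plane. To see this, apply them on $\Omega\times(-L,L)$ to $p(x_1,x_2)$ and to $W(x_1,x_2)(1-|x_3|/L)$. The $H^{-1}$ norm of $\nabla p$ there is at most $\sqrt{2L}$ times the planar one. Divide the squared estimates by $L$ and let $L\to\infty$. Then (4.7) and (4.8) follow as before.

## 5 An algebraic bound for the regularization error

**Theorem 5.1** *There are absolute constants $C,\theta>0$ such that $\Gamma(\varepsilon)\le C\varepsilon^\theta|\Omega|^{2/d}\|f\|^2$ for $d=2$ and every open set of finite measure. The same holds for $d=3$ if*

$$\|v/\operatorname{dist}(\cdot,\partial\Omega)\|\le C_H\|\nabla v\|\qquad(v\in H_0^1(\Omega)), \tag{5.1}$$

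*with $C$ and $\theta$ depending only on $C_H$.*

By (2.3) we may replace $\Omega$ by the interior of the union of its closed Whitney cubes of side at least $2^{-n}$. This is a finite union of open boxes, so a pressure $p\in L^2(\Omega)$ exists [10, Ch. III]. We assume $|\Omega|\le1$ and $\|f\|\le1$. Then $\|\nabla u\|+\|\nabla p\|_{-1}\lesssim1$, and (2.2) gives

$$\Gamma(\varepsilon)\le\|\nabla r\|_{-1}^2+\varepsilon\|p-r\|^2\qquad(r\in L^2(\Omega)). \tag{5.2}$$

Let $d=2$ until the end of the proof. We construct $r$ by truncating the pressure separately around each isolated group of obstacles.

### 5.1 Grouping the obstacles

For a heavy square $Q$ and dyadic $\rho\ge\ell(Q)$, let $K(Q,\rho)$ be the component containing $Q$ of the open set

$$\bigcup\{\operatorname{int}100R:\ R\text{ heavy},\ \ell(R)\le\rho\}.$$

Let $h(Q)$ be the least such $\rho$ with $\operatorname{diam}K(Q,\rho)\le\rho$, or $\infty$ if there is none. Clearly $h(Q)\ge100\ell(Q)$.

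Heavy squares with the same finite *height* $h=h(Q)$ and the same component $K=K(Q,h)$ form a *class*. Those with $h=\infty$ form one further class. For our polygonal $\Omega$ there are finitely many classes.

We shall use the following *closure property*. Let $Q,R$ be heavy, with $\ell(Q)\le2\ell(R)$ and $\ell(R)\le h(Q)$, and let $\rho_0:=\max\{\ell(Q),\ell(R)\}$. If $R\subset K(Q,\rho_0)$, then $R$ and $Q$ are in the same class. Indeed, both heights are at least $\rho_0$, and $K(Q,\rho)=K(R,\rho)$ for $\rho\ge\rho_0$.

To a class $\mathcal C$ of height $h$ we attach three families.

- $\mathcal A$ consists of the dyadic squares $Q$ with $\ell(Q)\le h$ such that $30Q$ contains a member of $\mathcal C$ of side at most $\ell(Q)$.
- The *frame* consists of the dyadic squares of side $h$ at sup-distance at most $30h$ from $K$. It is empty if $h=\infty$.
- $\mathcal W$ consists of the maximal dyadic squares of side at most $h$ that are not in $\mathcal A$. If $h<\infty$, we keep only those covered by the frame.

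Squares of $\mathcal W$ are called *outer* if their side is $h$, and *inner* otherwise.

**Lemma 5.2**

(i) *If a square or one of its children is heavy, then the square belongs to $\mathcal A$ for exactly one class.*

(ii) *The squares of $\mathcal W$ and of the frame are light.*

(iii) *For each square $Q$ of $\mathcal A$, $\mathcal W$ or the frame there is $R\in\mathcal C$ with $Q\subset aR$ and $R\subset aQ$, where $a$ is absolute. Hence the light ones are interface squares, and each square occurs for a bounded number of classes.*

(iv) *For inner $Q$, the set $10Q$ is covered by squares of $\mathcal W$ with sides between $\ell(Q)/2$ and $2\ell(Q)$.*

*Proof* By the closure property, a heavy square that lies in $\mathcal A$, or whose parent does, belongs to $\mathcal C$. Conversely, members of $\mathcal C$ and their parents lie in $\mathcal A$. This proves (i), and (ii) for inner squares. A heavy frame square $Q$ would give $\operatorname{int}100Q\subset K$, contrary to $\operatorname{diam}K\le h$.

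For (iii), let $Q_0\in\mathcal C$ and let $\rho$ be dyadic with $\ell(Q_0)\le\rho\le h$. It suffices to find a member of $\mathcal C$ with side in $[\lambda\rho,\rho]$ at distance $\lesssim\rho$ from $Q_0$, where $\lambda$ is a small absolute constant. We may assume $\ell(Q_0)<\lambda\rho$.

Then $\operatorname{diam}K(Q_0,\rho/2)>\rho/2$. So there is a chain of heavy squares of side at most $\rho/2$, starting at $Q_0$, whose consecutive 100-fold dilates overlap and have a union of diameter above $\rho/4$. Stop the chain when this diameter is first exceeded. If it contains a square of side at least $\lambda\rho$, the first such square belongs to $\mathcal C$ by the closure property.

Otherwise, let $R\supset Q_0$ be the dyadic square of side $\rho$, and suppose it is light. In the cylinder, take the cubes above the chain over a vertical interval of length $\rho$. Their dilates have a projection of area at least $\rho^2/8$ onto one of the two vertical coordinate planes. Lemma 4.3 bounds this area by

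$$10^{-3}\rho^2+C\rho^2\sum_{2^{-j}\le\lambda}2^j4^{-j},$$

a contradiction for small $\lambda$. Thus $R$ is heavy, and $R\in\mathcal C$ by the closure property.

For (iv), a dyadic square of side $\ell(Q)/2$ meeting $10Q$ has its 30-fold dilate inside $30Q$, so it is not in $\mathcal A$. This gives the lower bound on the sides. The upper bound follows by exchanging the roles of the two squares. □

We next choose a partition of unity whose gradients avoid the smaller obstacles. By Lemma 4.3(i), the projections of $3Q\setminus X_Q$ onto the axes have length at most $10^{-3}\ell(Q)$. Take a product $\beta_Q$ of two one-dimensional Lipschitz cut-offs whose derivatives vanish on these projections, with $1_Q\le\beta_Q\le1_{\frac32Q}$ and $|\nabla\beta_Q|\lesssim1/\ell(Q)$. Then $\nabla\beta_Q=0$ almost everywhere outside $X_Q$.

On the union of $\mathcal W$ put $\chi_Q:=\beta_Q/\sum_{Q'\in\mathcal W}\beta_{Q'}$. Write $Q\sim Q'$ if the closures of two squares of $\mathcal W$ meet. On $Q$ only the functions $\chi_{Q'}$ with $Q'\sim Q$ are nonzero, and their gradients vanish outside $\bigcup_{Q''\sim Q}X_{Q''}$.

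For light $Q$ define

$$a_Q:=\sigma_Q+\langle|\nabla u|^{3/2}\rangle_{3Q}^{2/3}+\ell(Q)^{-1}\langle|u|\rangle_Q .$$

The Sobolev–Poincaré inequality gives $\langle|u|^3\rangle_Q^{1/3}\lesssim\ell(Q)a_Q$. Touching squares of $\mathcal W$, or of the frame, satisfy $|X_Q\cap X_{Q'}|\gtrsim|Q|$, so $|m_Q-m_{Q'}|\lesssim a_Q+a_{Q'}$. By (4.8) and (1.1),

$$a_Q^2|Q|\lesssim\int_{10Q}\big(|\nabla u|^2+\ell(Q)^2|f|^2\big)+\ell(Q)^{d-2}\langle|u|\rangle_Q^2. \tag{5.3}$$

Define the energy $\mathcal E$ of the class as the sum of $a_Q^2|Q|$ over $\mathcal W$ and the frame, plus $h^2\int|f|^2$ taken over the frame. If $h=\infty$, the last term is replaced by $\|f\|^2$. Finite heights are $\lesssim1$, because frame squares are light. So Lemma 5.2(iii), (4.2), (4.6) and (4.8) give

$$\sum_{\mathcal C}\mathcal E(\mathcal C)\lesssim1. \tag{5.4}$$

Let $m_*$ be the median on one frame square, or $0$ if $h=\infty$. Put $t_Q:=m_Q-m_*$ and $t:=\sum_{Q\text{ inner}}t_Q1_Q$. On the frame we have $t_Q^2|Q|\lesssim\mathcal E$.

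### 5.2 A weighted energy estimate

**Lemma 5.3** *There are absolute constants $\alpha\in(0,1/9]$ and $M_0$ with the following property. For each class and each $M\ge M_0$ there is a function $r$, locally Lipschitz in $\Omega$ and zero outside the union of $\mathcal W$, such that*

$$\sum_{Q\in\mathcal W}|Q|\,\|t-r\|_{L^\infty(Q)}^2\lesssim M^4\mathcal E,\qquad\sum_{Q\in\mathcal W}|Q|\,\ell(Q)^2\|\nabla r\|_{L^\infty(Q)}^2\lesssim M^{-\alpha/2}\mathcal E .$$

*Proof* By scaling we may assume $\mathcal E=1$ and $h\in\{1,\infty\}$. The squares of $\mathcal W$ then have total measure $\lesssim1$. We write the exponents so that they are valid for $d\le3$.

*Step 1: the weight.* Let $\operatorname{dist}$ be the graph distance for the relation $\sim$, and put

$$s_Q:=\sup_{Q'\in\mathcal W}\Lambda^{-\operatorname{dist}(Q,Q')}\big(a_{Q'}+\ell(Q')\big).$$

The graph has bounded degree, and neighbours have comparable size. So for a large absolute $\Lambda$,

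$$\sum\phi_Qs_Q^2|Q|\lesssim\sum\phi_Q\big(a_Q^2+\ell(Q)^2\big)|Q| \tag{5.5}$$

whenever $0<\phi_Q\le2\phi_{Q'}$ for all $Q\sim Q'$. In particular $\sum s_Q^2|Q|\lesssim1$. The points $\zeta_Q:=t_Q+is_Q$ lie in the upper half-plane, and those of neighbours are at bounded hyperbolic distance.

Call $Q\in\mathcal W$ *big* if $\ell(Q)\ge M^{-\alpha}$. There are $\lesssim M^{3\alpha}$ big squares. Define holomorphic functions on the upper half-plane by

$$F(\zeta):=\frac1M+\sum_{Q\text{ big}}\frac{i}{\zeta-t_Q},\qquad\Phi':=F^{-\alpha},\qquad\Phi(i)=0 .$$

We have $\operatorname{Re}F\ge1/M$ and $|F'|\le\operatorname{Re}F/\operatorname{Im}\zeta$. Hence

$$|\Phi'|\le M^\alpha,\qquad|\arg\Phi'|\le\pi\alpha/2,\qquad|\Phi''|\le\alpha|\Phi'|/\operatorname{Im}\zeta .$$

Put $\phi_Q:=\operatorname{Re}\Phi'(\zeta_Q)$ and $\Psi_Q:=\operatorname{Re}\Phi(\zeta_Q)$. For $Q\sim Q'$ it follows that

$$|\phi_{Q'}-\phi_Q|\lesssim\alpha\phi_Q,\qquad|\Psi_{Q'}-\Psi_Q-\phi_Q(t_{Q'}-t_Q)|\lesssim\alpha\phi_Qs_Q. \tag{5.6}$$

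On a big square, $\operatorname{Re}F(\zeta_Q)\ge1/s_Q$. So $\phi_Q\le s_Q^\alpha\lesssim M^{3\alpha^2/2}=:M_1$. On the other squares $\phi_Q\ell(Q)^2\le1$. Thus in all cases

$$\phi_Q\ell(Q)^2\lesssim M_1. \tag{5.7}$$

Call $Q$ *marginal* if $10Q$ meets an outer square. There is a bounded number of marginal squares. For large $M_0$ they and their neighbours are big, and on them $t_Q,s_Q,1/s_Q,\phi_Q,\Psi_Q$ are $O(1)$.

*Step 2: the estimate.* We prove

$$\Sigma:=\sum\phi_Qs_Q^2|Q|\lesssim M_1. \tag{5.8}$$

The sum is finite since $\phi_Q\le M^\alpha$. Summing over inner squares only, put

$$\phi:=\sum\phi_Q\chi_Q,\qquad\psi:=\sum\phi_Q^{1/2}\chi_Q,\qquad\Theta:=\sum(t_Q\phi_Q-\Psi_Q)\chi_Q .$$

By (4.6) and Poincaré's inequality, $\sum_{\mathcal W}\ell(Q)^{-2}\int_Q|v|^2\lesssim\|\nabla v\|^2$ on $H$. Also $\sum_{\mathcal W}(t_Q\phi_Q-\Psi_Q)^2|Q|<\infty$. Approximating $u$ by test fields, we see that $\phi u\in H$, $\psi|u|\in H_0^1(\Omega)$ and $\int u\cdot\nabla\Theta=0$. Testing (1.1) with $\phi u$ gives

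$$\int\phi|\nabla u|^2=\int\phi f\cdot u-\int\nabla u:(u\otimes\nabla\phi)+\int u\cdot\big((p-m_*)\nabla\phi-\nabla\Theta\big).$$

On a square $Q$ that is not marginal, the last bracket equals

$$\sum_{Q'\sim Q}\Big[(p-m_{Q'})(\phi_{Q'}-\phi_Q)+\Psi_{Q'}-\Psi_Q-\phi_Q(t_{Q'}-t_Q)\Big]\nabla\chi_{Q'} .$$

Here $p$ enters only on the sets $X_{Q''}$ with $Q''\sim Q$. By (5.6) and Hölder's inequality with exponents $3/2$ and $3$, the square $Q$ contributes $O(\alpha\phi_Qs_Q^2|Q|)$ to the last two integrals. The marginal squares contribute $O(1)$. Using (5.7) for the force, we get

$$\int\phi|\nabla u|^2\lesssim\alpha\Sigma+(M_1\Sigma)^{1/2}+1 .$$

Conversely, combine (5.5), (5.3) and (5.7) with inequality (4.6) for $W=\psi|u|$. Since $\psi^2\le\phi$, this gives

$$\Sigma\lesssim\int\phi|\nabla u|^2+\|\nabla(\psi|u|)\|^2+M_1\lesssim\int\phi|\nabla u|^2+\alpha^2\Sigma+M_1 .$$

For small $\alpha$ these two estimates imply (5.8).

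*Step 3: truncation.* Let $I:=\bigcup_{Q\text{ big}}[t_Q-M,t_Q+M]$, so that $|I|\lesssim M^2$. Put

$$r_Q:=\int_0^{t_Q}1_{\mathbf R\setminus I}(\tau)\,d\tau,\qquad r:=\sum_{Q\text{ inner}}r_Q\chi_Q .$$

Outer squares have $r_Q=0$. On each $Q$ we have $|t-r|\lesssim M^2+s_Q$, which gives the first assertion.

For $Q\sim Q'$ we have $|r_Q-r_{Q'}|\lesssim s_Q$. If this difference is nonzero, some $\tau\notin I$ satisfies $|\tau-t_Q|\lesssim s_Q$. Then $|\zeta_Q-t_P|\gtrsim M$ for every big $P$, and so $\phi_Q\gtrsim M^{\alpha-3\alpha^2}$. By (5.8), the second sum in the lemma is $\lesssim M^{-\alpha+9\alpha^2/2}\le M^{-\alpha/2}$. □

### 5.3 Proof of Theorem 5.1

Let $t_{\mathcal C}$ and $r_{\mathcal C}$ be the functions of Lemma 5.3, and put $r:=\sum r_{\mathcal C}$. By Lemma 5.2(iii), (4.6), (4.2) and (5.4),

$$\|\nabla r\|_{-1}^2\lesssim M^{-\alpha/2},\qquad\Big\|\sum(t_{\mathcal C}-r_{\mathcal C})\Big\|^2\lesssim M^4 .$$

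It remains to bound $p-\sum t_{\mathcal C}$. Let $Q_j\ni x$ be the dyadic square of side $2^j$, and let $n_j$ be the number of classes with $Q_{j+1}\in\mathcal A$. The medians vanish for large $j$. Telescoping gives, almost everywhere in $\Omega$,

$$p(x)-\sum_{\mathcal C}t_{\mathcal C}(x)=\sum_j(1-n_j)(m_{Q_j}-m_{Q_{j+1}})-\sum_{\mathcal C}\ \sum_{Q\in\mathcal A,\ \ell(Q)=h}t_Q1_Q(x).$$

The last sum runs over frame squares. Its norm is $\lesssim1$ by (4.2) and (5.4).

In the first sum, Lemma 5.2(i) removes every term unless both $Q_j$ and $Q_{j+1}$ are light. Split the remaining terms according to the two parts of $1-n_j$. The part with coefficient 1 telescopes along each run of light squares, so by (4.7) it is at most $p^*(x)$ in modulus. The part with coefficient $n_j$ is $\lesssim\sum_{Q\in\mathcal I_a}\langle p^\#\rangle_Q1_Q(x)$, by Lemma 5.2(iii). Both have norm $\lesssim1$.

Now (5.2) gives $\Gamma(\varepsilon)\lesssim M^{-\alpha/2}+\varepsilon M^4$. For small $\varepsilon$ take $M=\varepsilon^{-1/5}$, and otherwise use $\Gamma\lesssim1$. This proves the planar case with $\theta=\alpha/10$.

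Finally let $d=3$ and assume (5.1). Passing to the finite union of Whitney cubes preserves (5.1), with a constant $\lesssim1+C_H$. Indeed, near each omitted cube one can use Hardy's inequality for the exterior of that cube.

We use a single family $\mathcal W$, consisting of the maximal dyadic cubes with $30Q\subset\Omega$, and we take $h=\infty$ and $X_Q=3Q$. Lemma 5.2(iv) holds as before, and ordinary cut-offs serve as $\beta_Q$. The classical Nečas inequality on a cube gives (5.3) and $\|p-t\|\lesssim1$. Inequality (5.1) gives (4.6) for $\mathcal W$, and with it a bound for $\mathcal E$. The proof of Lemma 5.3 therefore applies unchanged, with $\alpha$ and all constants depending on $C_H$. We conclude by (5.2) as above. □

## 6 A uniform bound in three dimensions

In this section $\Omega\subset\mathbf R^3$ is bounded and smooth, with $|\Omega|\le1$. A function $W\ge0$ is *admissible* if it is continuous, lies in $H^1$, and has compact support in $\Omega$. For sets $A$ of finite perimeter, their reduced boundary $\partial^*A$, and the coarea and slicing formulas, we refer to [2].

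### 6.1 A cut condition for the divergence equation

**Proposition 6.1** *Let $g$ be bounded, with compact support in $\Omega$ and $\int g=0$. Let $W$ be admissible, and suppose that*

$$\int_Ag\le\int_{\partial^*A}W \tag{6.1}$$

*for all sets $A$ of finite measure and perimeter. Then $g=\operatorname{div}z$ for some $z\in H$ with $\|\nabla z\|\lesssim\|g\|+\|\nabla W\|$.*

*Proof* Let $p\in L^2(\Omega)$. For $x\in\Omega$ put $p_1(x):=m_T$, where $T$ is the smallest top containing $x$. This function is piecewise constant on each compact subset of $\Omega$, and $|p-p_1|\le p^*$ by (4.7).

Consider a face across which $p_1$ jumps, and let $T$ be the smaller of the two tops involved. The face lies in $\partial T$. The adjacent cube $Q'$ of the same size is light, and $T(Q')$ is the other top. By (4.7) the jump is at most $\operatorname{osc}T+\inf_{Q'}p^*\lesssim\langle p^*\rangle_{3T}$. The trace inequality, (4.2) and (4.6) now give

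$$\int W\,d|Dp_1|\lesssim\sum_T\langle p^*\rangle_{3T}\Big(\frac{\langle W\rangle_T}{\ell(T)}+\langle|\nabla W|\rangle_T\Big)|T|\lesssim\|\nabla p\|_{-1}\|\nabla W\| .$$

Apply (6.1) to the sets $\{p_1>\tau\}\cap\Omega'$, where $\Omega'\Subset\Omega$ is a polyhedral neighbourhood of the supports of $g$ and $W$. Integration in $\tau$ yields $\int p_1g\le\int W\,d|Dp_1|$. Thus $\int pg\lesssim(\|g\|+\|\nabla W\|)\|\nabla p\|_{-1}$ for all $p$, and the Hahn–Banach theorem gives $z$. □

### 6.2 Correction of a small divergence

Let $V$ be the torsion function, so that $-\Delta V=1$ in $\Omega$ and $V=0$ outside. We have $0\le V\lesssim1$, and on $\mathbf R^3$ we have $\Delta V\ge-1$ and $\Delta V^2=2|\nabla V|^2-2V$. Consequently

$$\int\frac{|\nabla V(y)|^2}{|x-y|}\,dy\le\int\frac{V(y)}{|x-y|}\,dy\lesssim1\qquad(x\in\mathbf R^3). \tag{6.2}$$

The positive supersolution $\sqrt V$ gives the Hardy inequality

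$$\int_\Omega\Big(\frac{|\nabla V|^2}{4V^2}+\frac1{2V}\Big)|v|^2\le\|\nabla v\|^2\qquad(v\in H). \tag{6.3}$$

**Lemma 6.2** *For $\tau,\eta\in(0,1)$ there is $\delta=\delta(\tau,\eta)\in(0,\eta]$ with the following property. Let $w$ be a Lipschitz field with compact support in $\Omega$ and $\|\operatorname{div}w\|\le\delta$. Let $W$ be admissible and Lipschitz, with $\|\nabla W\|\le1$ and $|w|\le W$ on $\{V\le\tau\}$. Then the distance in $H$ from $w$ to $\ker B$ is $\lesssim\|\nabla W\|+\eta$.*

*Proof* *Step 1: an auxiliary weight.* Let $g:=\operatorname{div}w$, let $\mathcal M$ be the Hardy–Littlewood maximal operator, and put

$$\xi:=\Big(\mathcal M\big[(|\nabla W|+|g|/\delta)^{7/4}\big]\Big)^{4/7},\qquad\widetilde W:=1+\xi*|x|^{-2}.$$

The function $\xi$ is bounded and $\|\xi\|\lesssim1$. So $\widetilde W$ is continuous, $W\lesssim\widetilde W$, and $\|\nabla\widetilde W\|+\|\widetilde W\|_{L^2(\Omega)}\lesssim1$.

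By the Coifman–Rochberg theorem [7], $\xi^{3/2}$ is an $A_1$ weight with an absolute constant. Let $B_\rho$ be a ball and split $\xi$ into its parts inside and outside $B_{3\rho}$. Apply the Hardy–Littlewood–Sobolev inequality to the first part, and compare kernels for the second. This gives

$$\langle\widetilde W^3\rangle_{B_\rho}^{1/3}\lesssim\inf_{B_\rho}\widetilde W,\qquad\int_{B_\rho}|g|\lesssim\delta\rho^2\inf_{B_\rho}\widetilde W. \tag{6.4}$$

Let $\chi$ increase linearly from 0 to 1 on $[\tau/16,\tau/8]$ and be constant on either side. Testing the equation for $V$ with $V\widetilde W^2$ gives $\|\widetilde W\nabla V\|\lesssim1$. So for some $\beta=\beta(\tau,\eta)\in(0,1]$ the admissible function

$$W':=W+\beta\chi(V)\widetilde W$$

satisfies $\|\nabla W'\|\le\|\nabla W\|+\eta$. By Proposition 6.1 it suffices to verify (6.1) for $W'$.

*Step 2: a minimal cut.* Suppose (6.1) fails for $W'$. Then for some $\sigma\in(0,1]$ the functional

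$$A\mapsto\int_{\partial^*A}(W'+\sigma)-\int_Ag$$

takes a negative value. By the isoperimetric inequality and compactness, it has a minimizer $A$ of finite measure. We shall show that $V\le\tau$ on $\partial^*A$. The Gauss–Green formula then gives $\int_Ag\le\int_{\partial^*A}W$, which contradicts the negativity of the minimum.

Assume that $x\in\partial^*A$ and $V(x)>\tau$. All balls $B_\rho$ and spheres $S_\rho$ are now centred at $x$. Let $P(\rho)$ be the area of $\partial^*A\cap B_\rho\cap\{V>\tau/8\}$. Then $P(\rho)/\rho^2\to\pi$ as $\rho\to0$. Since the minimum is negative, $P\le\delta/\beta$.

For a small $b_0=b_0(\beta)$, fixed below, let $r$ be the supremum of the radii with $P(\rho)\ge b_0\rho^2$. Then

$$0<r^2\le\frac\delta{\beta b_0},\qquad b_0r^2\le P(\rho)\le b_0\rho^2\quad(\rho>r). \tag{6.5}$$

*Step 3: choice of a sphere.* Let $D(\rho):=\int_{S_\rho}|\nabla V|^2$. By (6.2), $\int_0^\infty D\,d\rho/\rho\lesssim1$. Fix a small $\epsilon_1=\epsilon_1(\tau)$, and take $L_0\ge1$ with $\tau^{-2}e^{-L_0}\le b_0^2$. For some $L=2^jL_0$ with $j\lesssim1/\epsilon_1$, the integral of $D\,d\rho/\rho$ over $[re^L,re^{2L}]$ is at most $\epsilon_1$.

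With respect to $d\rho/\rho$, this interval has length $L$. The integral of $\rho P'/P$ over it is at most $4L$, by (6.5). The integral of $\langle\widetilde W^3\rangle_{S_\rho}/(\inf_{B_\rho}\widetilde W)^3$ is $\lesssim L$, by (6.4). So the interval contains a radius $\rho$, at which the slicing formulas hold, such that

$$D(\rho)\le4\epsilon_1/L,\qquad P'(\rho)\le16b\rho,\qquad\langle\widetilde W^3\rangle_{S_\rho}^{1/3}\lesssim m .$$

Here $m:=\inf_{B_\rho}\widetilde W$ and $b:=P(\rho)/\rho^2\in[b_0e^{-4L},b_0]$.

If $\delta$ is small, then $\rho^2\le\tau$. The mean $\bar V$ of $V$ on $S_\rho$ is then at least $V(x)-\rho^2/6\ge\tau/2$. Trudinger's inequality on the two-dimensional sphere [15] states that $\exp(c(V-\bar V)^2/D(\rho))$ has mean $\lesssim1$, with an absolute $c>0$. We choose $\epsilon_1$ so that this yields

$$\operatorname{area}(S_\rho\cap\{V<\tau/4\})\lesssim\rho^2e^{-9L}.$$

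The function $1_A\chi(V/2)$ on $S_\rho$ equals $1_A$ outside this set. Its total variation is $\lesssim P'(\rho)+\tau^{-1}\rho e^{-9L/2}$. By the Sobolev–Poincaré inequality for $BV(S_\rho)$, the smaller of the sets $S_\rho\cap A$ and $S_\rho\setminus A$, call it $S'$, satisfies

$$\operatorname{area}S'\lesssim\rho^2\big(b^2+\tau^{-2}e^{-9L}\big)\lesssim\rho^2b^2 .$$

*Step 4: comparison.* Compare $A$ with $A\setminus B_\rho$ or with $A\cup B_\rho$, whichever creates the new boundary $S'$. Hölder's inequality and (6.4) give

$$\beta mb\rho^2\le\int_{S'}(W'+\sigma)+\int_{B_\rho}|g|\lesssim m\rho^2\big(b^{4/3}+\delta\big).$$

Fix $b_0$ so small that the term $b^{4/3}$ is absorbed. Then $\beta b_0e^{-4L}\lesssim\delta$. Since $L$ is bounded in terms of $\tau$ and $\eta$ alone, this is false for sufficiently small $\delta(\tau,\eta)$. □

### 6.3 The regularization error

**Theorem 6.3** *There is a function $\omega$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that $\Gamma(\varepsilon)\le\omega(\varepsilon)|\Omega|^{2/3}\|f\|^2$ for every open $\Omega\subset\mathbf R^3$ of finite measure.*

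*Proof* By scaling and (2.3), we may take $\Omega$ as in this section and $\|f\|\le1$. Fix a small $\eta>0$ and let $n:=\lceil\eta^{-2}\rceil$. Define

$$\tau_0:=\tfrac12,\qquad\delta_j:=\delta(\tau_j,\eta),\qquad\tau_{j+1}:=\tau_j\exp\Big(-\frac1{\eta\delta_j}\Big).$$

These numbers depend only on $\eta$. We show that $\Gamma(\varepsilon)\lesssim\eta$ whenever $\sqrt\varepsilon\le\eta\min_{j\le n}\delta_j$.

Take $v\in C_c^\infty(\Omega)^3$ with $J_\varepsilon(v)\le\min J_\varepsilon+\eta$. Then $\|\nabla v\|\lesssim1$ and $\|\operatorname{div}v\|\lesssim\sqrt\varepsilon$. For some $1\le j\le n$,

$$\int_{\{\tau_{j+1}<V<\tau_{j-1}\}}|\nabla v|^2\lesssim\eta^2 .$$

Let $\chi_i$ be 0 on $\{V\le\tau_{i+1}\}$, 1 on $\{V\ge\tau_i\}$, and affine in $\log V$ in between. By (6.3), $\|\,|v|\nabla\chi_i\|\lesssim\eta\delta_i$. Put

$$w:=\chi_jv,\qquad W:=(1-\chi_{j-1})|w| .$$

Then $W=|w|$ on $\{V\le\tau_j\}$, and

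$$\|\nabla W\|\lesssim\eta,\qquad\|\operatorname{div}w\|\lesssim\eta\delta_j .$$

For small $\eta$, Lemma 6.2 gives $w_0\in\ker B$ with $\|\nabla(w-w_0)\|\lesssim\eta$. Moreover $\|\nabla w\|\le\|\nabla v\|+C\eta$, and (6.3) gives $\|v-w\|\lesssim\sqrt{\tau_j}\lesssim\eta$. Hence

$$J(u)\le J(w_0)\le J(v)+C\eta\le\min J_\varepsilon+C'\eta ,$$

and the claim follows from (2.2). □

## 7 Domain independent convergence of the Krylov–Uzawa iteration

The preceding estimates combine to give the main result.

**Theorem 7.1** *Let $\Omega\subset\mathbf R^d$ be any open set of finite measure and let $f\in L^2(\Omega)^d$. Let $u_k$, $k\ge1$, be the velocities of the Krylov–Uzawa iteration with $p_0=0$ and exact Poisson solves.*

(i) *If $d=2$, there are absolute constants $C,\theta>0$ such that*

$$\|\nabla(u-u_k)\|\le Ck^{-\theta}\,|\Omega|^{1/2}\|f\| .$$

(ii) *If $d=3$, there is a sequence $\omega_k\to0$, independent of $\Omega$ and $f$, such that*

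$$\|\nabla(u-u_k)\|\le\omega_k\,|\Omega|^{1/3}\|f\| .$$

(iii) *If $d=3$ and Hardy's inequality (5.1) holds, then $\omega_k$ can be replaced by $Ck^{-\theta}$, where $C,\theta>0$ depend only on $C_H$.*

*The Uzawa iteration with unit step and $p_0=0$ satisfies the same bounds after $(2k+1)^2$ steps.*

*Proof* By Lemma 3.1 and the monotonicity of $\Gamma$, the squared error is at most $2\Gamma((2k+1)^{-2})$ for both iterations. Theorem 5.1 gives (i) and (iii), and Theorem 6.3 gives (ii). □

**Remark 7.1** (i) The minimizer $u_\varepsilon$ of $J_\varepsilon$ satisfies $\|\nabla(u-u_\varepsilon)\|^2\le\Gamma(\varepsilon)$. So the penalty method, that is, the incompressible limit of the clamped Lamé system, also converges uniformly with respect to the domain.

(ii) The bounds carry over to exactly divergence-free discretizations, up to the discretization error. Let $H_h\subset H$ be finite dimensional, take $\operatorname{div}H_h$ as the pressure space, and let $u_h$ be the discrete velocity. The last expression in (2.2) gives $\Gamma_h(\varepsilon)\le\Gamma(\varepsilon)+\|\nabla(u-u_h)\|^2$. Hence the discrete Krylov–Uzawa iterates, formed with the $L^2$ inner product for the pressure, satisfy

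$$\|\nabla(u-u_{h,k})\|\le(1+\sqrt2)\,\|\nabla(u-u_h)\|+\sqrt{2\Gamma((2k+1)^{-2})}.$$

No discrete inf-sup condition is needed for this.

(iii) The error is measured against $|\Omega|^{1/d}\|f\|$, not against the initial error, and nothing is claimed for the pressure in $L^2$. The exponent $\theta$ produced by the proof is small, whereas Proposition 3.2 only shows that $\theta\le1/2$ in the plane. The sequence $\omega_k$ produced for $d=3$ decays extremely slowly. We have determined neither the best planar exponent nor the true order of $\omega_k$.
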